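# Sparse Multi-Reference Alignment: Exact Recovery of Binary Signals at Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-reference alignment is the problem of learning a signal from noisy, randomly shifted copies. At noise level $\sigma$, a generic signal needs order $\sigma^6$ samples. Order $\sigma^4$ suffices if prior knowledge makes the signal identifiable from its periodic autocorrelation. For binary signals with $K$ ones among $N$ entries, this identifiability question is the beltway problem, and the standard collision-free argument stops at $K=O(\sqrt N)$. This paper proves that almost every binary signal with $\mathrm{polylog}\,N\le K\le cN$ is stably determined by its autocorrelation, up to shift and reflection. The same holds over any finite alphabet, up to sign. At high noise and any small fixed density, the sample complexity of exact binary recovery is $\Theta(\sigma^4N\log N/K)$. For $K\le N/\mathrm{polylog}\,N$, one typical support gives stable recovery simultaneously for all real signals of bounded dynamic range. The proofs rest on a deterministic description of triple convolutions of sparse signals on an unpredictable set.

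## 1 Introduction

Multi-reference alignment (MRA) is a Gaussian mixture model whose centers form a group orbit. It is a standard model of learning under latent transformations, motivated by cryo-electron microscopy [1, 2]. One observes
$$Y_j=g_jx+\sigma\xi_j,\qquad j=1,\dots,n, \tag{1}$$
where $x\in\mathbb R^N$ is unknown, the $g_j$ are independent uniform shifts, and the $\xi_j$ are independent standard Gaussian vectors.

The second moment of (1) reveals only the periodic autocorrelation of $x$. For a generic signal the third moment is also needed, which costs order $\sigma^6$ samples [2]. Bendory, Mickelin and Singer [3] studied (1) for sparse binary signals, which model identical atoms at unknown positions. They reduced the possibility of learning from order $\sigma^4$ samples to the following question.

> Does the periodic autocorrelation determine a typical binary signal with $K$ ones, up to shift and reflection, when $K$ is proportional to $N$?

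Bendory and Edidin [4] suggested that uniqueness is typical for binary signals. They listed finite alphabets and noise among the cases that a full theory should cover.

Two natural approaches fail. Dimension counting does not apply, because a binary signal has no continuous parameters. A direct union bound does not apply either, because the competitors are as numerous as the signals.

The approach here is compression. If $x$ had an unrelated sparse competitor $y$, then small samples of $x$ and $y$ would predict much of the support of $x$. A random support cannot be predicted from so little information. The contributions are as follows.

- A deterministic condition on the support gives stable recovery without any randomness in the values (Theorems 1 and 2).
- Almost every signal over a finite alphabet is stably identifiable up to linear sparsity (Theorem 3). This answers the question for all sufficiently small densities.
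- The sample complexity of binary MRA at high noise is determined up to a constant factor at these densities (Theorem 4).

### 1.1 Related Work

A support is *collision-free* if its pairwise differences are distinct, which forces $K=O(\sqrt N)$. Uniqueness and MRA rates in this regime are studied in [5, 6, 7]. Ghosh and Rigollet [6] also obtain local $\sigma^4$ guarantees for symmetric signals with random values and $K\le N/\log^5N$.

Linear sparsity is known for signals that are sparse in a *generic basis* [8, 9]. In the standard basis, Bendory and Edidin [4] conjecture uniqueness for *generic values* when $K\le N/2$. Neither statement covers binary signals, which form a null set. Elser [10] studies the computational side of the binary problem. A recent preprint [11] also studies stability in the standard basis; it is not used here, and no quantitative comparison with it is attempted. To my knowledge, no earlier result proves uniqueness for typical binary signals of positive density.

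The sampling device below is Maurey's empirical method [12], which Rudelson and Vershynin [13] used in the Fourier setting. Lemma 2 is a variant of their uniform uncertainty principle. Subsampling a convolution to reduce the number of possible functions appears in Croot and Sisask [14] and in Conlon and Gowers [15]. The new step is Lemma 3, which identifies the terms that subsampling misses. The lower bound uses the moment expansion of [1].

### 1.2 Organization of the Paper

Section 2 fixes notation and probabilistic tools. Section 3 states the results, and Section 4 proves them. Section 5 discusses their limits.

## 2 Notations and Preliminaries

Let $G$ be a product of at most three cyclic groups, with $|G|=N$. This covers periodic signals, images and volumes. Signals are real functions on $G$, and $\mathbf 1_S$ is the indicator of $S$. A signal is *$m$-sparse* if it has at most $m$ nonzero entries. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_S=\|x\mathbf 1_S\|$.

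Write $*$ for convolution and $x^\vee(s)=x(-s)$. The autocorrelation is $a(x)=x*x^\vee$. For a character $\chi$, let $\hat x(\chi)=\sum_sx(s)\chi(s)$. Then $\|x\|^2=\mathbb E_\chi|\hat x|^2$ and $\widehat{a(x)}=|\hat x|^2$. Define $\Delta(x,y)\ge0$ by
$$\Delta(x,y)^2:=\mathbb E_\chi(|\hat x|-|\hat y|)^2\le \mathbb E_\chi\big||\hat x|^2-|\hat y|^2\big|\le\|a(x)-a(y)\|. \tag{2}$$

Let $\mathcal D$ be the group of maps $s\mapsto d\pm s$, acting by $gx=x\circ g^{-1}$. Put
$$\operatorname{dist}(x,y)=\min_{g\in\mathcal D,\,\pm}\|x\pm gy\|,\qquad d_H(x,y)=\min_{g\in\mathcal D,\,\pm}|\operatorname{supp}(x\pm gy)|.$$

Every frequency set $F$ below is closed under conjugation. The orthogonal projection onto signals with spectrum in $F$ is $P_F$, and $P_F^\perp=I-P_F$. Both commute with $\mathcal D$ and with convolution.

Set $\ell_k=\log(eN/k)$, $L=\ell_K$ and $\Lambda=\ell_1$. The function $k\ell_k$ increases on $[1,N]$, so $k\ell_k\ge\Lambda$. The positive constants $c,C$ may change between occurrences. They depend only on the dynamic range $\kappa$ or on the alphabet.

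**Definition 1 (Sample).** Suppose $\|w\|_1\le R$. Let $Z$ equal $R\operatorname{sign}(w(t))\mathbf 1_{\{t\}}$ with probability $|w(t)|/R$ for each $t$, and zero otherwise. A *$k$-sample* $w'$ of $w$ is the average of $k$ independent copies of $Z$.

The error $\zeta=w'-w$ has mean zero. Computing variances gives, for every fixed signal $q$,
$$\mathbb E\,(q*\zeta)(s)^2\le\frac Rk\,(q^2*|w|)(s),\qquad \mathbb E|\hat\zeta(\chi)|^2\le\frac{R^2}k. \tag{3}$$
Hoeffding's inequality, applied to real and imaginary parts, gives
$$\Pr(|\hat\zeta(\chi)|>t)\le4e^{-kt^2/(4R^2)}. \tag{4}$$
Each sample is a multiple of an element of $\mathcal P_k=\{p\in\mathbb Z^G:\|p\|_1\le k\}$. For $k\le N$, we have $|\mathcal P_k|\le\binom{2N+k}k\le e^{3k\ell_k}$.

Two standard inequalities are also needed.

- **Chernoff.** A binomial variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$.
- **Talagrand [16].** Let $Z$ be a convex, $b$-Lipschitz function of independent variables in $[-\kappa,\kappa]$, with median $M$. Then $\Pr(|Z-M|\ge t)\le4e^{-t^2/(16\kappa^2b^2)}$. For $Z\ge0$, this implies $(\mathbb EZ^2)^{1/2}\le M+Cb$.

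## 3 Main Results

### 3.1 Deterministic Recovery

Two kinds of support are excluded: those that resemble their own shifts or reflections, and those that can be predicted from a short description. The short descriptions are the following.

**Definition 2 (Tests).** A frequency set is *$k$-simple* if it equals $\{|\hat p|>\tau\}\cup B$, where $p\in\mathcal P_k$, $\tau\ge0$ and $|B|\le k$. A *$k$-test* is a set $\{s:|f(s)|>\tau\}$, where
$$f=P_Fp_1\quad\text{or}\quad f=P_F^\perp(p_1*p_2*p_3),$$
each $p_i$ lies in $\mathcal P_k$, and $F$ is a union of two $k$-simple sets.

A function has at most $N+1\le e^{k\ell_k}$ superlevel sets. Hence there are at most $e^{5k\ell_k}$ $k$-simple sets and at most $e^{21k\ell_k}$ $k$-tests.

**Definition 3 (Regular support).** A set $S$ of size $K\ge2$ is *$\eta$-regular* if

- **(R1)** $|S\cap gS|\le\eta K$ for every nonidentity $g\in\mathcal D$;
- **(R2)** $|S\cap T|\le\eta|T|+50k\ell_k$ for every $1\le k\le N$ and every $k$-test $T$.

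Condition (R1) implies $\eta\ge1/K$. Averaging it over reflections gives $K\le\eta N$.

Throughout this subsection, $S$ is $\eta$-regular. The first two lemmas say that the large Fourier coefficients of a sparse signal lie in a simple set, and that a flat signal on $S$ has little energy there.

**Lemma 1.** Let $1\le k\le m\le N$, and let $w$ be $m$-sparse with $\|w\|\le1$. There is a $k$-simple set $F$ such that $|F|\le2kN/m$ and $|\hat w|\le12\sqrt{m\ell_k/k}$ outside $F$.

**Lemma 2.** Let $1\le k\le m\le N$ and $\theta=k\ell_k/m\le1$. Let $F$ be a union of two $k$-simple sets with $|F|\le4kN/m$. If $u$ is $m$-sparse, supported in $S$, and $\|u\|_\infty\le m^{-1/2}$, then
$$\|P_Fu\|^2\le C(\eta+\theta)^{1/4}.$$

Call $\delta>0$ *admissible* if
$$\delta\le\delta_0,\qquad \eta\le\delta^{24},\qquad L\le\tfrac12\delta^{-1/2},$$
where $\delta_0=\delta_0(\kappa)$ is sufficiently small. For such $\delta$, the integer $k=\lceil\delta K\rceil$ satisfies $k\le2\delta K$ and $\ell_k\le\delta^{-1/2}$.

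Given two $2K$-sparse unit signals, apply Lemma 1 to each with this $k$ and $m=2K$. The union $F$ of the two resulting sets is called their *$\delta$-cutoff*. It satisfies $|F|\le2kN/K\le4\delta N$, and both Fourier transforms are bounded by $1/\delta$ outside $F$.

The next lemma is the main tool. On most of $S$, a triple convolution of sparse signals is explained by those shifts of its factors that overlap $S$ substantially.

**Lemma 3.** Let $\delta$ be admissible and let $F$ be a $\delta$-cutoff. Let $w_1,w_2,w_3$ be $2K$-sparse unit signals with $|\hat w_i|\le1/\delta$ outside $F$. For $\{i,j,l\}=\{1,2,3\}$, put
$$q_i=P_F^\perp(w_j*w_l),\qquad H_i=\{d:|S\cap(d+\operatorname{supp}w_i)|\ge\delta^{10}K\}.$$
Then there is $E\subseteq S$ with $|E|\le C\sqrt\delta K$ such that
$$\Big\|P_F^\perp(w_1*w_2*w_3)-\sum_{i=1}^3(q_i\mathbf 1_{H_i})*w_i\Big\|_{S\setminus E}\le C\delta.$$

The factors may depend on $S$ in any way. This allows all competitors to be treated at once.

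**Theorem 1.** Let $\delta$ be admissible. Let $x$ have support $S$, with $1\le|x(s)|\le\kappa$ on $S$. Every real $K$-sparse $y$ satisfies
$$\Delta(x,y)\le\delta^3\|x\|\quad\Longrightarrow\quad\operatorname{dist}(x,y)\le C\delta^{1/16}\|x\|.$$

When $\eta$ is polylogarithmically small, approximate recovery becomes exact.

**Theorem 2.** Suppose $\eta\le c\Lambda^{-C}$. For every $x$ as in Theorem 1 and every $K$-sparse $y$ with $\|y\|_\infty\le\kappa$,
$$\|a(x)-a(y)\|\ge c\Lambda^{-C}\|x\|\operatorname{dist}(x,y).$$

### 3.2 Random Supports and Linear Sparsity

**Lemma 4.** For $2\le K\le N/2$, a uniform $K$-subset of $G$ is $\eta$-regular with probability at least $1-N^{-3}$, where
$$\eta=\frac{18K}N+\frac{C\log N}K.$$

**Corollary 1.** If $C\Lambda^C\le K\le cN/\Lambda^C$, then all but an $N^{-3}$ fraction of supports satisfy the conclusion of Theorem 2, simultaneously for all $x$ and $y$ allowed there.

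Over a finite alphabet, the logarithmic loss in sparsity disappears. Fix a finite set $\mathcal A\subset\mathbb R\setminus\{0\}$ and a distribution $\pi$ on it. Let $\mathcal X_K$ be the set of signals with exactly $K$ nonzero entries, all in $\mathcal A$. A *random signal* has a uniform support of size $K$ and independent values drawn from $\pi$.

**Theorem 3.** Let $C\Lambda^C\le K\le cN$. With probability at least $1-N^{-2}$, a random signal $x$ satisfies
$$\|a(x)-a(y)\|^2\ge cK\min\{d_H(x,y),\,K/L^C\}\qquad\text{for all }y\in\mathcal X_K. \tag{5}$$

At fixed density $K/N$, the quantity $L$ is constant, so this stability bound does not deteriorate with $N$.

**Corollary 2 (Beltway problem).** In the same range of $K$, all but an $N^{-2}$ fraction of $K$-subsets $S$ have the following property. Every real $K$-sparse $y$ with $a(y)=a(\mathbf 1_S)$ equals $\pm g\mathbf 1_S$ for some $g\in\mathcal D$.

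Indeed, such a $y$ has $\|y\|^2=K$ and $|\sum_sy(s)|=K$. Equality in the Cauchy–Schwarz inequality makes $y$ or $-y$ binary, and Theorem 3 applies with $\mathcal A=\{1\}$.

### 3.3 Sample Complexity

Given observations (1), define
$$\tilde a=\frac1n\sum_ja(Y_j)-N\sigma^2\mathbf 1_{\{0\}},\qquad \tilde x\in\operatorname*{argmin}_{y\in\mathcal X_K}\|\tilde a-a(y)\|.$$
An estimator *succeeds* if it returns $\pm gx$ for some $g\in\mathcal D$. Reflection is allowed, as in [3], because the first two moments cannot detect it.

**Theorem 4.** Let $x$ be a random signal, with $C\Lambda^C\le K\le cN$ and $\sigma^2\ge K$.

1. If $n\ge C\sigma^4\frac NK(\log N+L^C)$, then $\tilde x$ succeeds with probability at least $1-2N^{-2}$.
2. If $\mathcal A=\{1\}$ and $n\le c\sigma^4\frac NK\log N$, then every estimator succeeds with probability at most $1/2$.

The two bounds match whenever $L^C\le\log N$. In particular, they match at every fixed density below $c$ once $N$ is large.

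## 4 Proofs for Main Results

### 4.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take a $k$-sample with $R=\sqrt m$, and set $t=4\sqrt{m\ell_k/k}$. By (4), the set $B=\{|\hat w'-\hat w|>t\}$ has expected size at most $4Ne^{-4\ell_k}\le k$. Fix a sample with $|B|\le k$, and let $F=\{|\hat w'|>2t\}\cup B$.

Outside $F$ we have $|\hat w|\le3t$. On $F\setminus B$ we have $|\hat w|>t$. Parseval's identity therefore gives $|F|\le N/t^2+k\le2kN/m$. ∎

*Proof of Lemma 2.* Let $j=\lceil k/\sqrt\theta\rceil$. Then $k\le j\le m$ and $j\ell_j\le2\sqrt\theta\,m$. By (3), a $j$-sample $u'$ with $R=\sqrt m$ satisfies
$$\mathbb E\|P_F(u'-u)\|^2\le\frac mj\cdot\frac{|F|}N\le4\sqrt\theta.$$
Fix a sample for which $f=P_Fu'$ is within $2\theta^{1/4}$ of $P_Fu$. Then $\|f\|\le3$.

The set $T=\{|f|>\eta^{1/4}/\sqrt m\}$ is a $j$-test of size at most $9m/\sqrt\eta$. By (R2), $|S\cap T|\le C(\sqrt\eta+\sqrt\theta)m$. Splitting $\langle u,f\rangle$ over $T$ and its complement gives
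$$\|P_Fu\|^2=\langle u,P_Fu\rangle\le2\theta^{1/4}+\eta^{1/4}+3\sqrt{|S\cap T|/m}\le C(\eta+\theta)^{1/4}.\qquad∎$$

### 4.2 Proof of Lemma 3

**Step 1: two consequences of (R1).** For any $W\subseteq G$ and $H\subseteq\mathcal D$,
$$\sum_{g\in H}|S\cap gW|\le|W|+|H|^2\eta K. \tag{6}$$
To see this, note that a point of $W$ lying in $\nu$ of the sets $g^{-1}S$ contributes $\nu\le1+\binom\nu2$. Any two of these sets share at most $\eta K$ points.

If $|W|\le2K$, then at most $3\delta^{-10}$ elements $g$ satisfy $|S\cap gW|\ge\delta^{10}K$. Otherwise, (6) applied to $\lceil3\delta^{-10}\rceil$ of them would give $3K\le2K+16\delta^4K$. Thus any set $H$ of such elements obeys
$$|H|^2\eta\le9\delta^4. \tag{7}$$

Next, for $2K$-sparse unit signals $u,w$ and any translate $S'$ of $S$,
$$\sum_{s\in S'}(|u|*|w|)(s)\le C\eta^{1/4}K. \tag{8}$$
By Cauchy–Schwarz, the square of the left side is at most
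$$\|u\|_1\sum_{b,b'}|w(b)w(b')|\sum_{t\in(S'-b)\cap(S'-b')}|u(t)|\le\sqrt{2K}\left(\sqrt{2K}+2K\sqrt{\eta K}\right).$$
The two terms come from $b=b'$ and $b\ne b'$. Since $\eta\ge1/K$, this proves (8).

**Step 2: sampling the factors.** Take independent $k$-samples $w_i'=w_i+\zeta_i$, with $k=\lceil\delta K\rceil$ and $R=\sqrt{2K}$. Put
$$z=P_F^\perp(w_1*w_2*w_3),\qquad z'=P_F^\perp(w_1'*w_2'*w_3').$$
Expanding the product gives
$$z-\sum_i(q_i\mathbf 1_{H_i})*w_i=z'-\sum_i(q_i\mathbf 1_{H_i})*w_i'-r, \tag{9}$$
where, again with $\{i,j,l\}=\{1,2,3\}$,
$$r=\sum_i(q_i\mathbf 1_{G\setminus H_i})*\zeta_i+\sum_i(P_F^\perp w_i)*\zeta_j*\zeta_l+(P_F^\perp\mathbf 1_{\{0\}})*\zeta_1*\zeta_2*\zeta_3.$$

We have $\|q_i\|\le1/\delta$ and $R/k\le\sqrt2/(\delta\sqrt K)$. For $d\notin H_i$, Cauchy–Schwarz gives $\sum_{t\in S-d}|w_i(t)|\le\delta^5\sqrt K$. By (3), each term of the first kind has expected squared norm on $S$ at most
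$$(R/k)\,\delta^{-2}\,\delta^5\sqrt K\le C\delta^2.$$
For the other terms, apply (3) successively to the independent errors and then use (8). The corresponding bounds are
$$(R/k)^2\,C\eta^{1/4}K\le C\delta^4,\qquad (R/k)^3\sqrt{2K}\,C\eta^{1/4}K\le C\delta^3.$$
Hence $\mathbb E\|r\|_S^2\le C\delta^2$.

Independence and (3) also give $\mathbb E\|z'\|^2\le(\delta^{-2}+2/\delta)^3\le8\delta^{-6}$. By Markov's inequality, we can fix samples with
$$\|r\|_S\le C\delta,\qquad\|z'\|^2\le C\delta^{-6}.$$

**Step 3: discarding the predictable points.** The set $T=\{|z'|>\delta/\sqrt K\}$ is a $k$-test of size at most $C\delta^{-8}K$. Condition (R2) gives $|S\cap T|\le C\sqrt\delta K$. By the definition of $T$, we also have $\|z'\|_{S\setminus T}\le\delta$.

The signal $(q_i\mathbf 1_{H_i})*w_i'$ is supported in $H_i+\operatorname{supp}w_i'$. By (6) and (7), this set meets $S$ in at most $k+9\delta^4K$ points. Let $E$ consist of the points of $S$ in these three sets or in $T$. The claim follows from (9). ∎

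### 4.3 Proof of Theorem 1

Scale both signals so that $\|x\|=1$. Then $1/(\kappa\sqrt K)\le|x(s)|\le\kappa/\sqrt K$ on $S$. Since $|\|y\|-1|\le\Delta(x,y)$, normalizing $y$ moves it by at most $\delta^3$. We may therefore assume $\|y\|=1$ and $\Delta(x,y)\le2\delta^3$.

Let $F$ be the $\delta$-cutoff of $x$ and $y$. Apply Lemma 2 to $x/(\sqrt2\kappa)$, with $m=2K$ and $\theta\le\sqrt\delta$. Since $\|P_Fy\|\le\|P_Fx\|+2\delta^3$, this gives
$$\|P_Fx\|^2+\|P_Fy\|^2\le C\delta^{1/8}. \tag{10}$$

Parseval's identity gives
$$\|P_F^\perp(x*x*x^\vee)-P_F^\perp(x*y*y^\vee)\|\le2\delta^{-2}\Delta(x,y)\le4\delta.$$
Apply Lemma 3 to both triples. By (R1), a factor $x$ has $H_i=\{0\}$, and a factor $x^\vee$ has $H_i=\emptyset$. The first triple is therefore approximated by $2\|P_F^\perp x\|^2x$. The second is approximated by
$$\|P_F^\perp y\|^2x+\sum_{g\in H}c_g\,gy,$$
where
$$c_g=\langle P_F^\perp x,gy\rangle,\qquad H=\{g\in\mathcal D:|S\cap g\operatorname{supp}y|\ge\delta^{10}K\}.$$
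Here the shifts in $H$ come from the factor $y$, and the reflections come from $y^\vee$.

Put $\beta=2\|P_F^\perp x\|^2-\|P_F^\perp y\|^2$, so that $\beta\ge1-C\delta^{1/8}$ by (10). For some $E$ with $|E|\le C\sqrt\delta K$,
$$\Big\|\beta x-\sum_{g\in H}c_g\,gy\Big\|_{S\setminus E}\le C\delta. \tag{11}$$

It remains to show that one term dominates. For $s\in S$, let $\nu(s)$ count the $g\in H$ with $gy(s)\ne0$. Since $\beta|x(s)|\ge c/\sqrt K$, inequality (11) shows that $\nu=0$ at no more than $C\sqrt\delta K$ points of $S$. Since $y$ is $K$-sparse, (6) and (7) give $\sum_{s\in S}\nu(s)\le(1+9\delta^4)K$. Hence $\nu=1$ at all but $C\sqrt\delta K$ points.

From the points with $\nu=1$, remove those lying in $g(g')^{-1}S$ for some distinct $g,g'\in H$. By (R1) and (7), at most $9\delta^4K$ points are removed. Call the remaining set $S_0$. Then $\|x\|_{S_0}^2\ge1-C\sqrt\delta$.

For $s\in S_0$, let $g_s$ be the unique element counted by $\nu(s)$. The removal makes $s\mapsto g_s^{-1}s$ injective on $S_0$. Consequently,
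$$\Big\|\sum_{g\in H}c_g\,gy\Big\|_{S_0}^2=\sum_{s\in S_0}c_{g_s}^2\,y(g_s^{-1}s)^2\le\max_{g\in H}c_g^2.$$
By (11), some $g$ has $|c_g|\ge1-C\delta^{1/8}$. Finally, $\langle x,gy\rangle=c_g+\langle P_Fx,gP_Fy\rangle$, so (10) gives $|\langle x,gy\rangle|\ge1-C\delta^{1/8}$. Thus $\operatorname{dist}(x,y)^2\le C\delta^{1/8}$. ∎

### 4.4 Proof of Theorem 2

Set $\delta=c_0\Lambda^{-32}$, with $c_0$ small, and $\delta_1=\delta^{100}$. The hypothesis on $\eta$ makes both admissible. Write $h=a(y)-a(x)$.

**Step 1: reduction to nearby signals.** If $\Delta(x,y)>\delta_1^3\|x\|$, then (2) gives $\|h\|\ge\delta_1^6\|x\|^2$. This suffices because $\operatorname{dist}(x,y)\le(1+\kappa)\|x\|$.

Otherwise, Theorem 1 lets us replace $y$ by some $\pm gy$ so that $v=y-x$ satisfies
$$\|v\|=\operatorname{dist}(x,y)\le\delta^6\|x\|.$$
Assume $v\ne0$, and let $B=\operatorname{supp}y\setminus S$. Sparsity gives $|B|\le|S\setminus\operatorname{supp}y|\le\|v\|_S^2$. Since $\|y\|_\infty\le\kappa$, it follows that
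$$|B|\le\kappa^2\delta^{12}K,\qquad\|v\|_S^2\ge\|v\|^2/(1+\kappa^2). \tag{12}$$
It is enough to derive a contradiction from $\|h\|\le\delta^5\|x\|\|v\|$.

**Step 2: the perturbation is concentrated in frequency.** Put $u=x/\|x\|$ and $w=v/\|v\|$, and let $F$ be their $\delta$-cutoff. We have
$$2\operatorname{Re}(\hat u\overline{\hat w})=\frac{\hat h}{\|x\|\|v\|}-\frac{\|v\|}{\|x\|}|\hat w|^2.$$
Restricted to the complement of $F$, this function has $L^2$ norm at most $2\delta^5$. Hence
$$\|P_F^\perp(u*w*w^\vee+u^\vee*w*w)\|\le2\delta^4,\qquad|\langle P_F^\perp u,w\rangle|\le\delta^5.$$

Apply Lemma 3 to these two triples. By (R1) and (12), the factor $u$ has $H_i=\{0\}$, a factor $w$ has $H_i\subseteq\{0\}$, and the reflected factors have $H_i=\emptyset$. The resulting approximation is $\|P_F^\perp w\|^2u$ plus at most three copies of $\langle P_F^\perp u,w\rangle w$. Since $\|u\|_{S\setminus E}\ge1/2$,
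$$\|P_F^\perp w\|^2\le C\delta. \tag{13}$$

**Step 3: such concentration is impossible.** Sort the entries of $w\mathbf 1_S$ by decreasing magnitude. Let $b_j$ contain those of ranks $2^j,\dots,2^{j+1}-1$. There are at most $2\Lambda$ pieces. With $m=2^j$, the piece $b_j$ is $m$-sparse and $\|b_j\|_\infty\le m^{-1/2}$.

Let $k=\lfloor\sqrt\delta\,m/\Lambda\rfloor$. If $k=0$, then $|\hat b_j|^2\le m\le\Lambda/\sqrt\delta$ everywhere. Otherwise, Lemmas 1 and 2 give a set $F_j$ with $\|P_{F_j}b_j\|\le C\delta^{1/16}$ and $|\hat b_j|^2\le C\Lambda^2/\sqrt\delta$ outside $F_j$.

Because $|F|\le4\delta N$, both cases give $\|P_Fb_j\|\le C\delta^{1/16}+C\Lambda\delta^{1/4}$. Summing over $j$ yields
$$\|P_F(w\mathbf 1_S)\|\le C\Lambda^2\delta^{1/16}=Cc_0^{1/16}.$$
By (12),
$$\|P_F^\perp w\|\ge\langle w\mathbf 1_S,P_F^\perp w\rangle\ge\frac1{1+\kappa^2}-Cc_0^{1/16}.$$
For small $c_0$, this contradicts (13). ∎

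### 4.5 Proofs of Lemma 4 and Theorem 3

Put $\rho=K/N$. In the *independent model*, each entry is zero with probability $1-\rho$ and is otherwise drawn from $\pi$. The support has size $K$ with probability at least $1/(N+1)$, and conditioning on this event gives a random signal. Failure probabilities therefore transfer at a cost of a factor $N+1$.

*Proof of Lemma 4.* Work in the independent model. For a $k$-test $T$, Chernoff's inequality gives
$$\Pr\big(|S\cap T|>6\rho|T|+50k\ell_k\big)\le2^{-50k\ell_k}.$$
A union bound over the tests and over $k$ shows that (R2) fails with probability at most $N^{-12}$.

A nonidentity $g\in\mathcal D$ has at most eight fixed points. Color its other cycles properly with three colors. Within one color, the pairs $\{s,gs\}$ are disjoint. The number of them contained in $S$ is thus binomial with mean at most $\rho K$, and it exceeds $6\rho K+10\log_2N$ with probability at most $N^{-10}$. A union bound over $g$ and the colors proves (R1). Conditioning completes the proof. ∎

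*Proof of Theorem 3.* Rescale the alphabet so that its smallest magnitude is one. Let $\mathcal A'$ be the set of nonzero numbers $\pm b-b'$ with $b,b'\in\mathcal A\cup\{0\}$. Choose $\kappa$ so that their magnitudes lie in $[1/\kappa,\kappa]$. Let $\mathcal V_m$ be the set of signals with exactly $m$ nonzero entries, all in $\mathcal A'$. Then $|\mathcal V_m|\le e^{Cm\ell_m}$.

**Step 1: a cutoff for each perturbation.** Fix a small constant $\gamma$. For $v\in\mathcal V_m$, put $k=\lfloor\gamma m/\ell_m\rfloor$. If $k=0$, let $F(v)=\emptyset$. Otherwise, obtain $F(v)$ by applying Lemma 1 to $v/\|v\|$. In the latter case,
$$k\ge\frac{\gamma m}{2\ell_m},\qquad\ell_k\le2\ell_m+\log\frac1\gamma,\qquad\frac{k\ell_k}m\le\gamma\Big(2+\log\frac1\gamma\Big).$$
In the former case, $|\hat v|\le\kappa m$ and $m<\ell_m/\gamma$. So in both cases,
$$|\hat v|\le C\ell_m\sqrt m\quad\text{outside }F(v). \tag{14}$$
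Call $v$ *spread* if $\|P_{F(v)}^\perp v\|\ge\sqrt m/(4\kappa)$. This property does not depend on $x$.

Suppose that $S$ is $\eta$-regular with $\eta$ small, and that $S$ contains at least half of $\operatorname{supp}v$. We claim that $v$ is spread. The signal $u=\operatorname{sign}(v)\mathbf 1_S/\sqrt m$ has $\|u\|\le1$ and $\langle u,v\rangle\ge\sqrt m/(2\kappa)$. For small $\gamma$ and $\eta$, Lemma 2 gives $\|P_{F(v)}u\|\le1/(4\kappa^2)$; this is trivial when $k=0$. Since $\|v\|\le\kappa\sqrt m$, we get $\langle u,P_{F(v)}^\perp v\rangle\ge\sqrt m/(4\kappa)$, which proves the claim.

**Step 2: small spread perturbations are visible.** Let $m_0=c_1K/L^3$. The function $m\ell_m^3$ increases for $m\le K$. Hence, for $m\le m_0$,
$$m\ell_m^3\le c_1\big(4+\log(1/c_1)\big)^3K. \tag{15}$$
The coefficient of $K$ can be made arbitrarily small by the choice of $c_1$.

Fix a spread $v\in\mathcal V_m$ with $m\le m_0$, and write $F=F(v)$. In the independent model, consider
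$$Z(x)=\|P_F^\perp(a(x+v)-a(x))\|=\|Ax+P_F^\perp a(v)\|,\qquad Ax=P_F^\perp(x*v^\vee+x^\vee*v).$$
This function is convex. By (14), its Lipschitz constant is at most $C\ell_m\sqrt m$.

For every character $\chi$,
$$\sum_s\big(2\operatorname{Re}(\chi(s)\overline{\hat v(\chi)})\big)^2\ge2N|\hat v(\chi)|^2.$$
Indeed, $\sum_s\chi(s)^2=0$ unless $\chi$ is real, and in that case $\hat v(\chi)$ is also real. Therefore the Frobenius norm of $A$ satisfies $\|A\|_{\mathrm{Fr}}^2\ge2N\|P_F^\perp v\|^2\ge cNm$.

The entries of $x$ are independent with variance at least $c\rho$, so $\mathbb EZ^2\ge cKm$. By (15), the Lipschitz constant is a small multiple of $\sqrt{Km}$. Talagrand's inequality then gives
$$\Pr(Z^2<cKm)\le4e^{-cK/\ell_m^2}.$$
For small $c_1$, (15) makes this bound, multiplied by $|\mathcal V_m|$, at most $e^{-10m\ell_m}\le N^{-10}$. Sum over $m$ and condition on the support size. With probability at least $1-N^{-3}$,
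$$\|a(x+v)-a(x)\|^2\ge cKm\quad\text{for all }m\le m_0\text{ and all spread }v\in\mathcal V_m. \tag{16}$$

**Step 3: all competitors.** Assume (16) and the conclusion of Lemma 4. Set $\delta=c_2L^{-24}$, with $c_2$ small. Since $\rho\log^{576}(e/\rho)\to0$ as $\rho\to0$, the assumed range of $K$ makes $\delta$ admissible.

Let $y\in\mathcal X_K$. If $\Delta(x,y)>\delta^3\|x\|$, then (2) gives $\|a(x)-a(y)\|^2\ge\delta^{12}K^2$, which implies (5).

Otherwise, Theorem 1 gives $v=\pm gy-x$ with
$$m:=|\operatorname{supp}v|\le\kappa^2\|v\|^2\le C\delta^{1/8}K\le m_0.$$
If $m=0$, then (5) is trivial. Otherwise $v\in\mathcal V_m$. Since $x$ and $gy$ have equally large supports, at least half of $\operatorname{supp}v$ lies in $S$. By Step 1, $v$ is spread. Now (16) and $m\ge d_H(x,y)$ give (5). ∎

### 4.6 Proof of Theorem 4

**Upper bound.** Fix $x$ satisfying (5), and condition on the shifts. For $y\in\mathcal X_K$ with $d_H(x,y)>0$, put $h=a(y)-a(x)$. The estimator can select $y$ only if $\langle\tilde a-a(x),h\rangle\ge\|h\|^2/2$.

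Let $M$ be the symmetric matrix of convolution with $h$. Then
$$\langle\tilde a-a(x),h\rangle=\frac{2\sigma}n\sum_j\langle Mg_jx,\xi_j\rangle+\frac{\sigma^2}n\sum_j\big(\xi_j^\top M\xi_j-\operatorname{tr}M\big).$$
We have $\|Mg_jx\|\le\|x\|_1\|h\|\le CK\|h\|$ and $K^2\le\sigma^2N$. The first term is therefore Gaussian with variance at most $C\sigma^4N\|h\|^2/n$.

For the second term, $\|M\|_{\mathrm{op}}\le\|M\|_{\mathrm{Fr}}=\sqrt N\|h\|$. Put $t=\|h\|/(\sigma^2\sqrt N)$. The Gaussian tail bound and Bernstein's inequality for weighted chi-squared variables show that $y$ is selected with probability at most $2e^{-cn\min(t,t^2)}$. By (5) and $\sigma^2\ge K$, this is at most
$$2\exp\Big(-\frac{cnK}{\sigma^4N}\min\{d_H(x,y),K/L^C\}\Big).$$
At most $N^{Cm}$ competitors have $d_H(x,y)=m$, and $|\mathcal X_K|\le e^{CKL}$. Use the first count for $m\le K/L^C$ and the second for the remaining competitors. For the stated $n$, the union bound is at most $N^{-2}$.

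**Lower bound.** Reveal a uniformly chosen subset $S_0\subset S$ of size $K-1$. The remaining point $t$ is uniform outside $S_0$. Subtract the known constant $\rho$ from every entry of the observations. The candidate signals become
$$u_t=\mathbf 1_{S_0\cup\{t\}}-\rho\mathbf 1_G.$$
They have mean zero and squared norm at most $K$.

Let $p_t$ be the density of one observation relative to $\mathcal N(0,\sigma^2I)$. Jensen's inequality gives $p_t\ge e^{-K/(2\sigma^2)}\ge e^{-1/2}$. Define $M_j(u)=\mathbb E_g(gu)^{\otimes j}$, with $g$ a uniform shift. Under the reference Gaussian measure,
$$\mathbb E\,p_tp_{t'}=\mathbb E_{g,g'}e^{\langle gu_t,g'u_{t'}\rangle/\sigma^2}.$$
Expand the exponential, use $M_1=0$, and bound the Kullback–Leibler divergence by the chi-squared divergence. This gives
$$\mathrm{KL}(p_t\|p_{t'})\le e^{1/2}\sum_{j\ge2}\frac{\|M_j(u_t)-M_j(u_{t'})\|^2}{\sigma^{2j}j!}.$$

Let $v=\mathbf 1_{\{t\}}-\mathbf 1_{\{t'\}}$. The difference of the $j$-th moments telescopes into $j$ tensors. Since $\|a(v)\|_1\le4$, their squared norms are
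$$\frac1N\sum_da(u_t)(d)^i\,a(v)(d)\,a(u_{t'})(d)^{j-1-i}\le\frac{4K^{j-1}}N,\qquad0\le i<j.$$
As $\sigma^2\ge K$, summing the series yields $\mathrm{KL}(p_t\|p_{t'})\le CK/(N\sigma^4)$. By Fano's inequality, any procedure identifies $t$ with probability at most
$$\frac{CnK/(N\sigma^4)+\log2}{\log(N-K+1)}\le\frac14.$$

Suppose $S$ satisfies (R1) with $\eta<1/2$. Then its orbit and $S_0$ determine $t$, because a second completion in the same orbit would share $K-1$ points with $S$. By Lemma 4, every estimator therefore succeeds with probability at most $1/4+N^{-3}\le1/2$. ∎

## 5 Conclusion

Typical signals over a finite alphabet remain stably identifiable from their periodic autocorrelation up to linear sparsity. For binary signals of small fixed density, this fixes the high-noise sample complexity of MRA at $\Theta(\sigma^4N\log N/K)$, with recovery up to shift and reflection.

The results have three limits. The density constant is very small, and the argument does not reach density $1/2$. The guarantee for arbitrary real values loses logarithmic factors and assumes bounded dynamic range, so it does not prove the conjecture of [4] for generic values. Finally, the estimator uses exhaustive search, and no claim is made that a polynomial-time method attains the same sample complexity.
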